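\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Minimax estimation of the target population average treatment effect from locally transportable sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the target population average treatment effect (TATE) from $m$ source studies, none of which is known to be transportable.
At each covariate value, the conditional average treatment effects of all but at most $t$ sources are assumed to equal that of the target.
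The exceptions are unknown and may change with the covariates, so every source may be biased for the TATE.
Suppose that each source has $N$ participants and covers the target, that the conditional effects are $s$-H\"older in $p$ covariates, and that the covariate densities and propensity scores are known or satisfy a product rate condition.
For $t\geq1$, $t/m$ bounded below one half and $m$ at most polynomial in $N$, we show that the minimax root mean squared error has the exact order
\[
(mN)^{-1/2}\big[1+\tau^{1/2}\{\log(2+\tau)\}^{-(s+p)/(2s+p)}\big],\qquad \tau=t^2N^{p/(2s+p)}/m .
\]
With a fixed number of sources, one exception per covariate value therefore rules out the parametric rate at every level of smoothness.
The parametric rate returns if and only if $\tau$ is bounded.
Given sufficiently accurate nuisance estimates, asymptotic normality with the efficient variance of the fully transportable model is attainable if and only if $\tau\to0$.
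\end{abstract}

\section{Introduction}

Causally interpretable meta-analysis uses outcomes from several source studies to estimate a treatment effect in a target population where only baseline covariates are recorded.
Dahabreh et al.\ (2023) identify the target population average treatment effect (TATE) when the conditional average treatment effect (CATE) of every source equals that of the target.
Su et al.\ (2024) derive the semiparametric efficiency bound under this condition.
They attain it with a doubly robust estimator that weights the sources by their precision at each covariate value.
That estimator is in general inconsistent once a single source has a different CATE in a single subgroup.

Such failures are to be expected.
One trial may reduce the dose for its oldest patients, a second may have poor adherence among its youngest, and a third may allow a co-medication used in middle age.
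All three are biased for the TATE, and no selection of whole studies removes the bias.
Yet for any given patient, most of the trials give the right answer.
We call this \emph{local transportability}: at each covariate value, at most $t$ of the $m$ sources differ from the target, and the analyst does not know which.

The TATE remains identifiable when $t<m/2$, which raises two questions.
The first is how accurately it can be estimated.
We determine the minimax rate, including its logarithmic factor, jointly in the size of the studies, their number and $t$.
The result is for H\"older-smooth CATEs and equally sized sources that cover the target, with $t/m$ bounded below one half, polynomially many sources, and known or accurately estimated designs.
For fixed $m$, estimating the single number TATE turns out to be as hard, up to a logarithm, as estimating the whole CATE function.

The second question is whether more studies can restore the efficiency bound.
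In the same setting they can, and the threshold is sharp.
The number of studies must be of larger order than $t^2k$, where $k$ is the number of subgroups in which one study can resolve its own CATE.
Above this threshold, the bias of the estimator of Su et al.\ (2024) can be removed at no first-order cost.

Earlier robust methods treat validity as a property of a whole source.
Majority conditions are used by Kang et al.\ (2016) for instruments and by Guo et al.\ (2025) for federated sites.
Han et al.\ (2025) screen sources against outcomes observed in the target, and Shirota (2026) derives minimax rates for borrowing from one source when the target has outcomes.
Chakraborty and Maity (2026) study adaptation to unknown source-level biases.
Without covariates, our problem becomes estimation of a common mean with shifted outliers, studied by Carpentier et al.\ (2021) and solved for normal data by Kotekal and Gao (2025).
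With covariates, the TATE is a nonsmooth integral functional, like the $L_1$-norm studied by Lepski et al.\ (1999).
We compare our results with these last two works in \S\ref{sec:connections}.
To our knowledge, no minimax rate has been obtained when the set of valid sources varies with the covariates.

\section{Identifiability under local transportability}

Source study $d\in[m]=\{1,\dots,m\}$ contributes $N$ independent copies of $(Y,A,X)$.
Here $Y$ is a real outcome, $A\in\{0,1\}$ is the treatment, and the covariates $X\in[0,1]^p$, $p\geq1$, have density $f_d$.
The target population contributes $n_1$ independent copies of $X$ with density $f_0$, and $\Q$ denotes their empirical distribution.
All samples are independent, and $n=mN$.

In source $d$, let $e(a\mid x,d)$ be the propensity score, and let $\mu(a,x,d)$ and $V(a,x,d)$ be the conditional mean and variance of the outcome.
Put $\delta_d(x)=\mu(1,x,d)-\mu(0,x,d)$.
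Under consistency, positivity and mean exchangeability within the study, $\delta_d$ is its CATE.
Let $\delta$ be the CATE in the target population.
The TATE is
\[
\theta=\int\delta(x)f_0(x)\,\dd x .
\]
The bias function of source $d$ is $b_d=\delta_d-\delta$.

\begin{assumption}[Local transportability]\label{asn:local}
For every $x$, at most $t$ of the numbers $b_1(x),\dots,b_m(x)$ are nonzero.
\end{assumption}

The case $t=0$ is the CATE transportability of Su et al.\ (2024).

\begin{lemma}[Identifiability]\label{lem:id}
Suppose assumption~\ref{asn:local} holds.
If $t<m/2$, then $\theta=\int\mathrm{median}\{\delta_1(x),\dots,\delta_m(x)\}f_0(x)\,\dd x$.
If $t\geq m/2$, the TATE is not identifiable.
\end{lemma}

Fix $s>0$, $\kappa\in(0,1/2)$ and $C_0\geq10$.
Let $\mathcal H^s$ consist of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $C_0$, and whose derivatives of that order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

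\begin{assumption}[Regularity conditions]\label{asn:reg}
The functions $\delta,\delta_1,\dots,\delta_m$ belong to $\mathcal H^s$.
The densities $f_0,\dots,f_m$ take values in $[C_0^{-1},C_0]$.
In every source, $e\geq C_0^{-1}$, $V\geq C_0^{-1}$ and $E(Y^4\mid A,X)\leq C_0$.
\end{assumption}

\begin{assumption}[Sample sizes]\label{asn:size}
$1\leq t\leq(1/2-\kappa)m$, $m\leq N^{C_0}$ and $n_1\geq n/C_0$.
\end{assumption}

No smoothness is imposed on the densities, the propensity scores or the outcome means under control, and the error distributions are unknown.
For fixed $m$, assumption~\ref{asn:size} admits every $1\leq t<m/2$ on taking $\kappa=1/(2m)$.
The symbols $\lesssim$ and $\asymp$, and the generic constants $c$ and $C$, involve only $(p,s,\kappa,C_0)$.
Limits are taken as $N\to\infty$, and $m$ and $t$ may depend on $N$.

\section{Minimax estimation}

\subsection{The minimax rate}

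The analyst supplies working densities $\hat f_0,\dots,\hat f_m$ with values in $[C_0^{-1},C_0]$, a working propensity score $\hat e\geq C_0^{-1}$, and a working outcome mean with $|\hat\mu|\leq C_0$.
We treat these as nonrandom.
If they are fitted on independent data, the results hold conditionally on those data.
Put $\hat\delta_d=\hat\mu(1,\cdot,d)-\hat\mu(0,\cdot,d)$ and define the product of errors
\begin{multline*}
\rho=\max_{a,d}\big\{\|\hat\delta_d-\delta_d\|_\infty\big(\|\hat f_d-f_d\|_\infty+\|\hat f_0-f_0\|_\infty\big)\\
+\|(\hat\mu-\mu)(a,\cdot,d)\|_\infty\|(\hat e-e)(a\mid\cdot,d)\|_\infty\big\}.
\end{multline*}
If the densities and propensity scores are known, then $\rho=0$ for any $\hat\mu$, including $\hat\mu=0$.

Write
\[
\eps=\frac tm,\qquad k=N^{p/(2s+p)},\qquad \tau=\frac{t^2k}{m},
\]
and define
\begin{equation}\label{eq:rate}
R=n^{-1/2}+\eps N^{-s/(2s+p)}\{\log(2+\tau)\}^{-(s+p)/(2s+p)} .
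\end{equation}
This is the expression in the abstract, because $\eps N^{-s/(2s+p)}=(\tau/n)^{1/2}$.

The model $\mathcal P_t$ consists of the laws that satisfy assumptions~\ref{asn:local} and \ref{asn:reg} and have $\rho\leq C_0R$.
The normal submodel $\mathcal N_t\subset\mathcal P_t$ consists of those for which the working densities and propensity scores are correct and $Y\mid(A,X)\sim\mathrm{Normal}\{A\delta_d(X),1\}$ in source $d$.
In $\mathcal N_t$, only the CATEs are unknown.

\begin{theorem}[Minimax rate]\label{thm:rate}
Suppose assumption~\ref{asn:size} holds and $N\geq C$.
For any working functions as above, the estimator $\hat\theta$ of \S\ref{sec:estimator} satisfies
\[
R^2\lesssim\inf_{\check\theta}\sup_{\mathcal N_t}E(\check\theta-\theta)^2\leq\sup_{\mathcal P_t}E(\hat\theta-\theta)^2\lesssim R^2,
\]
where the infimum is over all estimators.
\end{theorem}

The next statement is read off from \eqref{eq:rate}.

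\begin{corollary}[Few and many sources]
Under the conditions of theorem~\ref{thm:rate}:
\begin{enumerate}
\item[(a)] for fixed $m$ and $1\leq t<m/2$, the minimax rate is $n^{-s/(2s+p)}(\log n)^{-(s+p)/(2s+p)}$;
\item[(b)] the minimax rate is $n^{-1/2}$ if and only if $\tau=O(1)$.
\end{enumerate}
\end{corollary}

If $m$ is fixed and the same majority of sources is valid at every $x$, the median of the source-specific estimators has error of order $n^{-1/2}+\rho$.
The loss in part (a) is thus caused entirely by the dependence of the valid set on $x$.

To see where the difficulty lies, take $m=3$ and $t=1$.
A function that returns the majority value satisfies $F(u,0,0)=F(0,u,0)=F(0,0,u)=0$ and $F(u,u,u)=u$, so it is not differentiable at the origin.
A small effect shared by all sources resembles a larger bias in one randomly chosen source.
This confusion can recur with the same sign in each of about $k$ subgroups, and it does not average out.

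\subsection{Estimators and asymptotics}\label{sec:estimator}

In source $d$, let $U=(2A-1)\{Y-\hat\mu(A,X,d)\}/\hat e(A\mid X,d)$.
For nonrandom weights with $\sum_d\lambda_d(x)=1$ and $|\lambda_d(x)|\lesssim1/m$, the estimators of Su et al.\ (2024) take the form
\[
\hat\theta_\lambda=\sum_{d\in[m]}\bigg\{\frac1N\sum_{j\text{ in source }d}\lambda_d(X_j)\frac{\hat f_0(X_j)}{\hat f_d(X_j)}U_j+\int\lambda_d\hat\delta_d\,\dd\Q\bigg\}.
\]
They satisfy
\begin{equation}\label{eq:linear}
E\hat\theta_\lambda=\theta+\sum_d\int\lambda_db_df_0+O(\rho),\qquad\var(\hat\theta_\lambda)\lesssim n^{-1}.
\end{equation}
Let $\hat\theta_{\mathrm{eq}}$ use the weights $\lambda_d=1/m$.
Its bias is removed by adding $\int zf_0$, where $z=-m^{-1}\sum_db_d$.
The function $z$ is the majority value of the identifiable contrasts
\[
z_d=\delta_d-m^{-1}\sum_{d'}\delta_{d'}=z+b_d .
\]

We construct an estimator of $z(x)$ with very small bias and rely on averaging over $x$ to control its variance.
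For a tuning parameter $1\leq L\leq2\log(2+\tau)$, put
\[
h=1/\lceil(N/L)^{1/(2s+p)}\rceil,\qquad\eta=h^s/L,\qquad\text{so that}\quad(Nh^p)^{-1}\asymp L\eta^2 .
\]

\paragraph{Step 1: independent samples for the contrasts.}
Replace each observation in source $d$ by a marked point.
With probability $1/2$ it is $\{X,2U/\hat f_d(X)\}$.
Otherwise it is $\{X^*,2\hat\delta_d(X^*)\}$, with $X^*$ drawn uniformly from the cube.
Keep the first $N_d$ points, where the $N_d$ are independent $\mathrm{Poisson}(N/2)$ variables.

Next distribute the points independently among $m$ piles.
With probability $1/2$, a point from source $d$ goes to pile $d$ and its mark is multiplied by $4/N$.
Otherwise it goes to a uniformly chosen pile and its mark is multiplied by $-4/N$.
The piles are independent Poisson processes of points $(X,W)$.
For bounded $g$, sums over pile $d$ satisfy
\begin{equation}\label{eq:piles}
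E\sum g(X)W=\int gz_d^*,\qquad E\sum g^2(X)W^2\lesssim\frac1N\int g^2,\qquad\|z_d^*-z_d\|_\infty\lesssim\rho,
\end{equation}
for a function $z_d^*$ not depending on $g$.

If some $N_d$ exceeds $N$, all corrections below are set to zero.
This has probability at most $m(\ee/4)^{N/2}\lesssim n^{-1}$.
In \eqref{eq:piles} and proposition~\ref{ppn:point} the samples are regarded as extended indefinitely, so that this event plays no role.

\paragraph{Step 2: a robust location rule.}
Fix a symmetric positive probability density $K$ with $|K^{(j)}|\leq K$ for all $j$; lemma~\ref{lem:kernel} provides one.
Choose $B\geq1$ with $\int_{-B}^BK\geq1-\kappa/2$, and let $r=\lceil\kappa^{-2}\log32\rceil$ and $I=\lceil\log_2n\rceil$.
Put $\eta_i=4^i\eta$ and $K_i(u)=K(u/\eta_i)/\eta_i$.

The rule $T$ has $2r(i+1)+1$ real inputs at each stage $i=0,\dots,I$.
We index the inputs by $\alpha$ and write $i(\alpha)$ for the stage.
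Starting from $T_{I+1}=0$, let $T_i$ be the point of $[T_{i+1}-5B\eta_i,T_{i+1}+5B\eta_i]$ nearest to the median of the inputs at stage $i$.
Set $T=T_0$.
We would like to evaluate the mean of $T$ when the inputs are independent with densities
\[
M_\alpha(u)=\frac1m\sum_dK_{i(\alpha)}\{u-z_d(x)\}.
\]

\paragraph{Step 3: estimating the input densities.}
Let $\Pi_l$ be the orthogonal projection, in Lebesgue $L_2$, onto piecewise polynomials of degree at most $\lceil s\rceil-1$ on the grid of cubes of side $h_l=2^{-l}h$.
Write $\Pi_l(x,x')$ for its kernel and put $\Pi_{-1}=0$.
Let $l^*$ be the smallest $l\geq0$ with $h_l^s\leq\eta$.

Split each pile at random into parts indexed by $(\alpha,l)$, $0\leq l\leq l^*$.
A point enters part $(\alpha,l)$ with probability $\pi_{il}=c4^{-i}2^{-l}$, where $i=i(\alpha)$ and $c$ makes the total at most one.
For pile $d$ and input $\alpha$, form the polynomials
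\[
F_l(v)=\prod_{(X,W)\text{ in part }(\alpha,l)}\big\{1+v\,\pi_{il}^{-1}W(\Pi_l-\Pi_{l-1})(x,X)\big\}.
\]
Let $[F]_J$ denote $F$ with its terms of degree above $J$ deleted.
With $C_1$ a sufficiently large constant, define
\[
F=F_0\prod_{l=1}^{l^*}[F_l]_{J_{il}},\qquad J_{il}=\lfloor C_1L2^{-i-ls}\rfloor,\qquad\hat K_{d\alpha}=F(-\partial)K_i,
\]
where $\partial$ denotes differentiation.
The function $\hat K_{d\alpha}$ integrates to one but may take negative values.
It estimates $K_i\{\cdot-z_d(x)\}$.

\paragraph{Step 4: the estimator.}
Put $\hat M_\alpha=m^{-1}\sum_d\hat K_{d\alpha}$ and
\[
\hat z(x)=\int T(u)\prod_\alpha\hat M_\alpha(u_\alpha)\,\dd u .
\]
Let $\eps_0\leq\eps$ be the largest fraction of sources that are actually biased at any one covariate value.

\begin{proposition}[Pointwise bias and variance]\label{ppn:point}
Suppose assumption~\ref{asn:size} holds and $N\geq C$.
There is a constant $C_2\geq1$ such that, for every law in $\mathcal P_t$, every $x$ and $1\leq L\leq2\log(2+\tau)$,
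\[
|E\hat z(x)-z(x)|\lesssim(\eps_0+n^{-1})\eta+\rho,\qquad\var\{\hat z(x)\}\lesssim m^{-1}\eta^2\exp(C_2L).
\]
The restrictions of $\hat z$ to different cubes of side $h$ are independent.
\end{proposition}

The estimator $\hat\theta$ in theorem~\ref{thm:rate} is $\hat\theta_{\mathrm{eq}}+\int\hat z\,\dd\Q$, truncated to $[-C_0,C_0]$, with
\[
L=\max\{1,\log(2+\tau)/(2C_2)\}.
\]

Two features give the exact logarithm.
First, the degrees $J_{il}$ decrease geometrically in $l$.
This reduces the smoothing error from $h^s$ to $h^s/L$, while the variance grows only by $\exp(CL)$.
Second, only a bounded number of the inputs of $T$ are required at the finest accuracy $\eta$.
The others guard against distant outliers and cost little to estimate, so the constants do not grow with $m$ or $t$.

\subsection{Efficiency and the number of sources}

Let $w(x,d)=\{\sum_aV(a,x,d)/e(a\mid x,d)\}^{-1}$.
At the present sample sizes, the efficiency bound of Su et al.\ (2024) for $t=0$ corresponds to the variance
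\[
\psi=\int\frac{f_0^2(x)}{N\sum_df_d(x)w(x,d)}\,\dd x+\frac1{n_1}\int(\delta-\theta)^2f_0\asymp n^{-1}.
\]

When $\tau\to0$, the bias in \eqref{eq:linear} can be estimated with negligible error.
Take $L=1$, split every pile at random into two halves, and double the marks.
Compute $\hat z$ from the first halves.
For the points in the second half of pile $d$, put $\xi=W\Pi_0(x,X)$.
With $\omega=\tau^{-1/4}\eta$ and $\ii$ the imaginary unit, define
\begin{gather*}
\hat b_d(x)=\sum\xi-\hat z(x)-\omega\,\mathrm{Im}\Big\{\ee^{-\ii\hat z(x)/\omega}\prod(1+\ii\xi/\omega)\Big\},\\
\tilde\theta_\lambda=\hat\theta_\lambda-\sum_d\int\lambda_d\hat b_d\,\dd\Q .
\end{gather*}

\begin{theorem}[Threshold for efficiency]\label{thm:eff}
Suppose assumption~\ref{asn:size} holds.
\begin{enumerate}
\item[(a)] Let $\tau\to0$.
Along every sequence of laws in $\mathcal P_t$ with $\rho=o(n^{-1/2})$,
\[
\tilde\theta_\lambda-\theta=\hat\theta_\lambda-E\hat\theta_\lambda+o_P(n^{-1/2}).
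\]
Suppose further that $\lambda_d\propto\hat f_d\,\hat w(\cdot,d)$ for a nonrandom working weight $\hat w$, and that the errors of $\hat w$ and of all other working functions tend to zero uniformly in their arguments and in $d$.
Then $(\tilde\theta_\lambda-\theta)/\psi^{1/2}$ is asymptotically standard normal.
\item[(b)] If $\tau$ does not tend to zero, no estimator $\check\theta$ makes $(\check\theta-\theta)/\psi^{1/2}$ asymptotically standard normal along every sequence of laws in $\mathcal N_t$ with $\max_d\|\delta_d\|_\infty\to0$.
\end{enumerate}
\end{theorem}

The sequences in (b) satisfy the nuisance conditions of (a) with $\hat\mu=0$ and $\hat w=w$, so the threshold is sharp.

When $\tau\to\infty$, one can still keep the efficient estimate in the event that all sources are transportable.
Let $\hat\theta^*$ equal $\hat\theta_\lambda$ if $|\hat\theta_\lambda-\hat\theta|\leq R$, and $\hat\theta$ otherwise.

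\begin{corollary}[No loss under full transportability]\label{cor:free}
Suppose assumption~\ref{asn:size} holds and $\tau\to\infty$.
Then $\sup_{\mathcal P_t}E(\hat\theta^*-\theta)^2\lesssim R^2$ for large $N$.
Along sequences in $\mathcal P_t$ with $b_1=\dots=b_m=0$ and $\rho=o(R)$, we have $\hat\theta^*=\hat\theta_\lambda$ with probability tending to one.
\end{corollary}

This corollary concerns point estimation.
It does not justify Wald intervals over $\mathcal P_t$.

\subsection{Connections to existing works}\label{sec:connections}

Setting $p=0$ formally in \eqref{eq:rate} gives $n^{-1/2}+\eps\{N\log(2+t^2/m)\}^{-1/2}$.
This is the rate of Kotekal and Gao (2025) for $m$ normal observations of variance $1/N$, of which $t$ have shifted means.
They also treat $t/m\to1/2$, which we do not.
Our rate does not follow from applying theirs within subgroups.
Its logarithm contains $t^2k/m$, because averaging over subgroups permits local estimators whose variance is far too large for use at a single point.

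Polynomial approximation and moment-matching priors for nonsmooth functionals go back to Lepski et al.\ (1999); see also Cai and Low (2011).
For the $L_1$-norm over H\"older balls with $p=1$, Lepski et al.\ (1999) obtain the upper bound $(n\log n)^{-s/(2s+p)}$ and a lower bound that is smaller by a logarithmic factor.
Han et al.\ (2020) show that this upper bound is sharp over Nikolskii--Besov balls with finite integrability index.
Those estimators work at one resolution.
In our problem with fixed $m$, that order would be too large by $(\log n)^{p/(2s+p)}$, which is why step 3 uses several resolutions.
The lower bound has an additional difficulty, since the limit of $t$ exceptions must hold in every subgroup.
Independent contamination of the sources violates this limit when $t$ is small relative to $\log N$.

Several ingredients are borrowed.
Unbiased estimation of exponentials by Poisson products is a Monte Carlo device (Beskos et al., 2006).
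The functions $\hat K_{d\alpha}$ play the role of deconvoluting kernels (Stefanski and Carroll, 1990).
The use of lower polynomial degrees at finer resolutions has a precedent in the estimation of cubic functionals (Kerkyacharian and Picard, 1996).

\section{Discussion}

Under full transportability and comparable designs, the precision of a meta-analysis is governed by the total number of participants.
Under local transportability, the number of studies matters separately.
Enlarging a fixed collection of studies increases $\tau$, so that undetectable subgroup biases eventually dominate the sampling error.
Adding studies while $t$ stays fixed decreases $\tau$ until the efficiency bound is restored.

The results have limitations.
The sources have equal sizes and each covers the target, which is stronger than the joint overlap allowed by Su et al.\ (2024).
The nuisance errors are measured in the supremum norm, and the tuning uses $s$ and $t$.
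The estimator $\hat\theta$ involves an integral of dimension $O(\log^2n)$, its constants are not optimized, and we have not assessed it numerically.
Adaptation to $(s,t)$, partial coverage and the regime $t/m\to1/2$ are left open.

\section*{Supplementary material}

\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

We write $\mathrm{av}_d$ for $m^{-1}\sum_d$.
Assumption~\ref{asn:size} gives $\log(2+\tau)\lesssim\log N$.
Hence $\rho\lesssim R\lesssim\eta$ for every permitted $L$.
We often use $\sum_\alpha2^{-i(\alpha)}\lesssim1$.

\subsection{Proof of lemma~\ref{lem:id} and of (\ref{eq:linear}) and (\ref{eq:piles})}

If $t<m/2$, a strict majority of the $\delta_d(x)$ equal $\delta(x)$, which is therefore their median.
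If $t\geq m/2$, let $\lfloor m/2\rfloor$ sources have CATE $0$ and the others CATE $1$.
Both $\delta=0$ and $\delta=1$ then satisfy assumption~\ref{asn:local}.

In source $d$,
\[
E(U\mid X=x)=(\delta_d-\hat\delta_d)(x)+\sum_a(2a-1)\bigg\{\frac{e(a\mid x,d)}{\hat e(a\mid x,d)}-1\bigg\}(\mu-\hat\mu)(a,x,d).
\]
Thus $(f_d/\hat f_d)E(U\mid X=\cdot)=\delta_d-\hat\delta_d+r_d$ with $\|r_d\|_\infty\lesssim\rho$.
It follows that
\[
E\hat\theta_\lambda=\sum_d\int\lambda_d\{f_0\delta_d+(\hat f_0-f_0)(\delta_d-\hat\delta_d)+\hat f_0r_d\}.
\]
This gives the mean in \eqref{eq:linear}, and the variance bound follows from independence.

Before it is placed in a pile, a marked point from source $d$ has $E\{g(X)W\}=\int g(\delta_d+r_d)$ and $E\{g^2(X)W^2\}\lesssim\int g^2$.
Poisson thinning gives independence of the piles, and gives \eqref{eq:piles} with $z_d^*=z_d+r_d-\mathrm{av}_{d'}r_{d'}$. \qed

\subsection{Auxiliary lemmas}

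\begin{lemma}[Kernel]\label{lem:kernel}
There is a symmetric positive probability density $K$ with $|K^{(j)}|\leq K$ for all $j$.
\end{lemma}

\begin{proof}
The even function $H(u)=(u-\sin u)/u^3$ equals $\frac14\int_{-1}^1(1-|v|)^2\ee^{\ii uv}\dd v$ and satisfies $H(u)\asymp(1+u^2)^{-1}$.
Let $\chi$ be a Schwartz function whose Fourier transform is one on $[-1,1]$.
Then $H=H*\chi$, so $H^{(j)}=H^{(j-1)}*\chi'$.
Since $H(u-v)\lesssim H(u)(1+v^2)$, we have $H*|\chi'|\leq\Lambda H$ for some $\Lambda$.
By induction $|H^{(j)}|\leq\Lambda^jH$.
Take $K(u)$ proportional to $H(u/\Lambda)$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $\vartheta=\eps_0+\rho/\eta$.
For every $x$ and $0\leq l\leq l^*$,
\[
\max_d|\Pi_lz_d^*(x)-z_d(x)|\lesssim h_l^s,\qquad\mathrm{av}_d|\Pi_lz_d^*(x)-z_d(x)|\lesssim\vartheta h_l^s .
\]
\end{lemma}

\begin{proof}
The kernel $\Pi_l(x,\cdot)$ is supported on the cube containing $x$ and is bounded by $Ch_l^{-p}$.
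Taylor's theorem therefore gives $|\Pi_lb_d-b_d|\lesssim h_l^s$.
Also $|\Pi_l(z_d^*-z_d)|\lesssim\rho$, and $\rho\lesssim\eta\lesssim h_l^s$.
Since $z_d=b_d-\mathrm{av}_{d'}b_{d'}$, it remains to show that
\[
\sum_d|\Pi_lb_d(x)-b_d(x)|\lesssim m\eps_0h_l^s .
\]

Let $q_d$ be the fraction of the cube on which $b_d\neq0$, so that $\sum_dq_d\leq m\eps_0$.
At most $3m\eps_0$ sources have $q_d>1/2$ or $b_d(x)\neq0$, and each contributes $O(h_l^s)$.
For any other source, the Taylor polynomial of $b_d$ is $O(h_l^s)$ on at least half of the cube.
By the Remez inequality (Brudnyi and Ganzburg, 1973), the supremum of a polynomial over a cube is at most a constant times its supremum over any subset of half the volume.
The constant depends only on the degree and the dimension.
Hence $|b_d|\lesssim h_l^s$ on the whole cube, and this source contributes $|\Pi_lb_d(x)|\lesssim q_dh_l^s$.
Summing over $d$ completes the proof.
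\end{proof}

\begin{lemma}[Poisson products]\label{lem:poisson}
Let the real numbers $\xi$ form a Poisson process of finite intensity, with $E\sum\xi=\Delta$ and $E\sum\xi^2=\sigma^2<\infty$.
Write $\ee^{-\Delta v}\prod(1+\xi v)=\sum_j\beta_jv^j$.
Then $\beta_0=1$, $\beta_1=\sum\xi-\Delta$, the $\beta_j$ are orthogonal in $L_2$, and $E\beta_j^2=\sigma^{2j}/j!$.
\end{lemma}

\begin{proof}
If $\nu$ is the intensity, then $E\prod g(\xi)=\exp\int(g-1)\,\dd\nu$.
Taking $g(\xi)=(1+\xi v)(1+\xi v')$ gives
\[
\sum_{j,j'}E(\beta_j\beta_{j'})v^jv'^{j'}=\exp(\sigma^2vv').
\]
Summation and expectation may be interchanged because $E\prod(1+C|\xi|)^2<\infty$ for every $C$.
Comparing coefficients proves the claim.
\end{proof}

\begin{lemma}[Location rule]\label{lem:rule}
Let $z$ be a number with $|z|\leq B\eta_{I+1}$, and let $\eps_0\leq1/2-\kappa$.
Suppose the inputs of $T$ are independent.
Suppose input $\alpha$ is a mixture of $K_{i(\alpha)}(\cdot-z)$, with weight $1-\eps_0$, and an arbitrary law.
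Then
\[
E\sup_{u_\alpha}(T-z)^2\lesssim\eta^2\quad\text{for each }\alpha,\qquad|ET-z|\lesssim(\eps_0+n^{-1})\eta,
\]
where the supremum is over the value of input $\alpha$.
\end{lemma}

\begin{proof}
Fix $\alpha$.
Call stage $i$ safe if more than $r(i+1)$ of its inputs other than $\alpha$ lie within $B\eta_i$ of $z$.
The median at a safe stage lies within $B\eta_i$ of $z$, whatever the value of $u_\alpha$.
Each input lies in this range with probability at least $1/2+\kappa/2$.
By Hoeffding's inequality, stage $i$ is unsafe with probability at most $\exp\{-r\kappa^2(i+1)\}\leq32^{-i-1}$.

Let $G$ be the highest unsafe stage, with $G=-1$ if there is none.
If $|T_{i+1}-z|\leq4B\eta_i$ and stage $i$ is safe, then $T_i$ is the median at stage $i$.
By downward induction this holds for all $i>G$.
Each remaining stage $i$ moves the value by at most $5B\eta_i$.
Hence $\sup_{u_\alpha}|T-z|\leq11B4^G\eta$, and the first claim follows.

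If $G\leq i(\alpha)-2$, then $T_{i(\alpha)-1}$ is the median at its own stage, so $T$ does not depend on $u_\alpha$.
The expected oscillation of $T$ in $u_\alpha$ is therefore at most
\[
C\eta\sum_{g\geq i(\alpha)-1}4^g32^{-g-1}\lesssim8^{-i(\alpha)}\eta .
\]
Replace the input laws one at a time by $K_{i(\alpha)}(\cdot-z)$.
Every intermediate product law satisfies the hypotheses, so $ET$ changes in total by at most $C\eps_0\eta\sum_\alpha8^{-i(\alpha)}\lesssim\eps_0\eta$.

After the replacement, the rule started from $T_{I+1}=z$ has mean $z$ by symmetry.
It agrees with $T$ when stage $I$ is safe, and both rules always lie within $11B\eta_I$ of $z$.
Their means thus differ by $O(8^{-I}\eta)=O(\eta/n)$.
\end{proof}

\begin{lemma}[Estimated input densities]\label{lem:signed}
Fix $x$ and $\alpha$, and put $i=i(\alpha)$ and $\bar M_\alpha=E\hat M_\alpha$.
Then
\[
|\bar M_\alpha-M_\alpha|\lesssim2^{-i}M_\alpha,\qquad\int|\bar M_\alpha-M_\alpha|\lesssim\vartheta2^{-i},
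\]
and for bounded $g$,
\[
\var\Big(\int g\hat M_\alpha\Big)\leq v_\alpha\int g^2M_\alpha,\qquad v_\alpha=m^{-1}\{\exp(CL2^{-i})-1\}^2 .
\]
\end{lemma}

\begin{proof}
For a random power series $P(v)=\sum_jP_jv^j$, define
\[
\|P\|=\sum_j(EP_j^2)^{1/2}\eta_i^{-j}.
\]
This norm is submultiplicative for independent factors.
For pile $d$, put $P^d(v)=\ee^{-z_d(x)v}F(v)$ and $K^d=K_i\{\cdot-z_d(x)\}$.
Since $|K_i^{(j)}|\leq\eta_i^{-j}K_i$, Taylor series of $K_i$ converge absolutely and $\hat K_{d\alpha}=P^d(-\partial)K^d$.
Consequently
\[
|E\hat K_{d\alpha}-K^d|\leq\|EP^d-1\|K^d,\qquad E\Big\{\int g(\hat K_{d\alpha}-K^d)\Big\}^2\leq\|P^d-1\|^2\int g^2K^d .
\]
The piles are independent and $P^d$ has constant term one.
It therefore suffices to prove
\begin{equation}\label{eq:three}
\log\|P^d\|\lesssim L2^{-i},\qquad\max_d\|EP^d-1\|\lesssim2^{-i},\qquad\mathrm{av}_d\|EP^d-1\|\lesssim\vartheta2^{-i}.
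\end{equation}

Let $\Delta_l=(\Pi_l-\Pi_{l-1})z_d^*(x)$ and $\Delta_*=\Pi_{l^*}z_d^*(x)-z_d(x)$.
We have a factorization into independent terms,
\begin{equation}\label{eq:factor}
P^d(v)=\ee^{\Delta_*v}\cdot\ee^{-\Delta_0v}F_0(v)\cdot\prod_{l=1}^{l^*}\ee^{-\Delta_lv}[F_l]_{J_{il}}(v).
\end{equation}
Put $a_l=L2^{-i-ls}$.
By lemma~\ref{lem:approx},
\begin{equation}\label{eq:incr}
|\Delta_l|/\eta_i\lesssim2^{-i}a_l\quad(1\leq l\leq l^*),\qquad|\Delta_*|/\eta_i\lesssim4^{-i},
\end{equation}
and the averages over $d$ obey the same bounds multiplied by $\vartheta$.
By \eqref{eq:piles}, lemma~\ref{lem:poisson} applies to $F_l$ with $\Delta=\Delta_l$ and $\sigma_l^2\lesssim(\pi_{il}Nh_l^p)^{-1}$.
Thus $y_l=\sigma_l/\eta_i$ satisfies $y_l^2\lesssim L4^{-i}2^{l(p+1)}$.

\emph{The norm.}
Since $(2j)!\geq(j!)^2$, for $y\geq0$ we have
\[
\sum_jy^j(j!)^{-1/2}\leq(1+y)\exp(y^2)\leq\exp(y+y^2).
\]
The first two factors in \eqref{eq:factor} therefore have log-norm $O(L2^{-i})$.
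For $l\geq1$, the truncation $[F_l]_{J_{il}}$ involves only $\beta_0,\dots,\beta_{J_{il}}$.
For any $\Lambda\geq1$, the $l$th factor thus has norm at most
\[
\ee^{2|\Delta_l|/\eta_i}\sum_{j\leq J_{il}}\frac{y_l^j}{(j!)^{1/2}}\leq\exp\bigg(\frac{2|\Delta_l|}{\eta_i}+J_{il}\log\Lambda+\frac{y_l}\Lambda+\frac{y_l^2}{\Lambda^2}\bigg).
\]
With $\Lambda=2^{l(p+1)/2+ls}$, the exponent is $O(la_l)$.
As $\sum_lla_l\lesssim L2^{-i}$, the first bound in \eqref{eq:three} follows.

\emph{The mean.}
The second factor in \eqref{eq:factor} has mean one.
For $l\geq1$, the $l$th factor has mean $\ee^{-\Delta_lv}[\ee^{\Delta_lv}]_{J_{il}}$.
The $j$th coefficient of this series vanishes for $1\leq j\leq J_{il}$, and is always at most $(2|\Delta_l|)^j/j!$ in absolute value.
Put $u_l=2|\Delta_l|/\eta_i$.
By \eqref{eq:incr}, we can fix $C_1\geq1$ so that $C_1a_l\geq2\ee u_l$.
Every $j>J_{il}$ exceeds $C_1a_l$, so the norm of this series minus one is at most
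\[
\sum_{j>J_{il}}(\ee u_l/j)^j\leq\ee u_l\sum_{j>J_{il}}2^{1-j}\lesssim u_l2^{-a_l}.
\]
The sequence $a_l$ is geometric, so $\sum_la_l2^{-a_l}\lesssim1$.
Add these errors over $l$, together with that of $\ee^{\Delta_*v}$.
By \eqref{eq:incr}, the sum is $O(2^{-i})$ for each $d$ and $O(\vartheta2^{-i})$ on average.
The inequality $\prod(1+x_l)-1\leq(\sum x_l)\exp(\sum x_l)$, for $x_l\geq0$, gives the other two bounds in \eqref{eq:three}.
\end{proof}

\subsection{Proof of proposition~\ref{ppn:point}}

Write $z=z(x)$.
For large $N$ we have $|z|\leq2C_0\leq B\eta_{I+1}$, so lemma~\ref{lem:rule} applies to the densities $M_\alpha$.
The $\hat M_\alpha$ are independent and integrate to one.
Hence $E\hat z(x)-z=\int(T-z)\prod\bar M_\alpha$.

By lemma~\ref{lem:signed}, any subproduct of the $|\bar M_\alpha|$ is at most $C$ times the corresponding subproduct of the $M_\alpha$.
Replace $\bar M_\alpha$ by $M_\alpha$ one input at a time.
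With the expectation taken under $\prod M_\alpha$, the total change is at most
\[
C\sum_\alpha\Big(E\sup_{u_\alpha}|T-z|\Big)\int|\bar M_\alpha-M_\alpha|\lesssim\vartheta\eta=\eps_0\eta+\rho .
\]
The second claim of lemma~\ref{lem:rule} now gives the bias bound.

For the variance, expand $\prod\{\bar M_\alpha+(\hat M_\alpha-\bar M_\alpha)\}$ to obtain
\[
\hat z(x)-E\hat z(x)=\sum_{S\neq\emptyset}\int g_S\prod_{\alpha\in S}(\hat M_\alpha-\bar M_\alpha),\qquad g_S=\int(T-z)\prod_{\alpha\notin S}\bar M_\alpha(u_\alpha)\,\dd u_\alpha .
\]
The terms are uncorrelated.
Jensen's inequality and lemma~\ref{lem:rule} give $\int g_S^2\prod_{\alpha\in S}M_\alpha\lesssim\eta^2$.
Apply the variance bound of lemma~\ref{lem:signed} to each $\alpha\in S$ in turn, conditioning on the others.
This shows that the term indexed by $S$ has second moment at most $C\eta^2\prod_{\alpha\in S}v_\alpha$.
Therefore
\[
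\var\{\hat z(x)\}\lesssim\frac{\eta^2}m\prod_\alpha(1+mv_\alpha)\leq\frac{\eta^2}m\exp\Big(2CL\sum_\alpha2^{-i(\alpha)}\Big)\leq\frac{\eta^2}m\exp(C_2L).
\]
Finally, $\hat z(x)$ uses only the Poisson points in the cube of side $h$ containing $x$, which gives the independence. \qed

\subsection{Proof of the upper bound in theorem~\ref{thm:rate} and of corollary~\ref{cor:free}}

Let $q_j$ be the mass that $\Q$ gives to the $j$th cube of side $h$.
Then
\begin{equation}\label{eq:cells}
E\sum_jq_j^2\lesssim h^p+n_1^{-1}\lesssim h^p,\qquad h^p\eta^2/m\lesssim n^{-1}.
\end{equation}
Conditionally on the target sample, proposition~\ref{ppn:point} bounds the bias of $\int(\hat z-z)\,\dd\Q$.
It also bounds the variance by $Cm^{-1}\eta^2\ee^{C_2L}\sum_jq_j^2$.
The error $\int z\,\dd\Q-\int zf_0$ has mean square $O(n^{-1})$.
The event that some $N_d>N$ contributes $O(n^{-1})$, because $\hat\theta$ is truncated.
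Together with \eqref{eq:linear} and \eqref{eq:cells}, this gives
\begin{equation}\label{eq:mse}
E(\hat\theta-\theta)^2\lesssim\eps_0^2\eta^2+\rho^2+n^{-1}\exp(C_2L).
\end{equation}
For the chosen $L$, we have $L\asymp\log(2+\tau)$ and $\exp(C_2L)\lesssim(2+\tau)^{1/2}\lesssim nR^2$.
Also $\eta\asymp N^{-s/(2s+p)}L^{-(s+p)/(2s+p)}$, so $\eps\eta\lesssim R$.
This proves the upper bound.

The first claim of corollary~\ref{cor:free} follows from $|\hat\theta^*-\hat\theta|\leq R$.
For the second, note that $\eps_0=0$, and that $(2+\tau)^{1/2}=o(nR^2)$ when $\tau\to\infty$.
By \eqref{eq:linear} and \eqref{eq:mse}, both $\hat\theta_\lambda$ and $\hat\theta$ equal $\theta+o_P(R)$. \qed

\subsection{Proof of the lower bound in theorem~\ref{thm:rate}}\label{sec:lower}

Given $M\geq1$, call $(\zeta,Z)\in\mathbb R\times\mathbb R^m$ admissible if $|\zeta|\leq\eps M$, $\max_d|Z_d|\leq M$, and $Z_d\neq\zeta$ for at most $t$ indices.
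For a signed measure $\Sigma$ on such pairs, let $\mathcal G\Sigma$ be the convolution of its $Z$-marginal with the standard normal density.
We use the same symbol for measures on $\mathbb R$ or $\mathbb R^m$.
In this subsection $\|\cdot\|$ is the total variation or $L_1$-norm, $\langle u\rangle$ is the point mass at $u$, and $\Sigma_\pm$ are the positive and negative parts of $\Sigma$.

\begin{lemma}[Priors]\label{lem:priors}
Suppose assumption~\ref{asn:size} holds and $N$ is large.
There are $M\geq1$ with $M^2\asymp\log(2+\tau)$, and probability measures $\Gamma_0,\Gamma_1$ on admissible pairs, such that
\[
\int\zeta\,\dd(\Gamma_1-\Gamma_0)\gtrsim\frac\eps M,\qquad\int\big\{(\mathcal G\Gamma_1)^{1/2}-(\mathcal G\Gamma_0)^{1/2}\big\}^2\leq\frac1{100k}.
\]
\end{lemma}

\begin{proof}
Let $J=\lceil100+\log(2+\tau)\rceil$ if $\tau<k^{1/2}$, and $J=\lceil100+\log(mk)\rceil$ otherwise.
In both cases $J\asymp\log(2+\tau)$.
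Put $M=J^{1/2}/10$ and $\Omega=J/M=100M$.

The coefficient inequality of V.~A.~Markov (see Rivlin, 1990) gives $|q^{(j)}(0)|\leq J^j\sup_{[-1,1]}|q|$ for polynomials $q$ of degree at most $J$.
By the Hahn--Banach and Riesz theorems, there are signed measures $\nu_1,\dots,\nu_J$ on $[-M,M]$ with
\[
\|\nu_j\|\leq\Omega^j,\qquad\int u^l\,\dd\nu_j(u)=j!\,1(l=j)\quad(0\leq l\leq J).
\]

\emph{Case 1: $\tau<k^{1/2}$.}
Let $S$ and $S'$ be independent uniform subsets of $[m]$ of size $t$, and put $H=|S\cap S'|$.
Since $E\binom Hj\leq(t^2/m)^j/j!$,
\begin{equation}\label{eq:hyper}
E\ee^{yH}\leq\exp\{(t^2/m)(\ee^y-1)\}\qquad(y\geq0).
\end{equation}
Write $1_S$ for the indicator vector of $S$ and $\mathbf 1$ for the vector of ones.
Define
\[
\Sigma=\Omega^{-1}\int\big\{\langle\eps u,\eps u\mathbf 1\rangle-E_S\langle0,u1_S\rangle\big\}\,\dd\nu_1(u).
\]
This measure lives on admissible pairs and has total mass zero.
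It satisfies $\|\Sigma\|\leq2$ and $\int\zeta\,\dd\Sigma=\eps/\Omega$.
Let $\Gamma_1$ and $\Gamma_0$ be $\Sigma_+/2$ and $\Sigma_-/2$, with the remaining mass placed at the origin.
That mass is at least $1/2$.

With $\phi_m$ the standard normal density on $\mathbb R^m$, the squared Hellinger distance is at most
\[
\frac14\int\frac{(\mathcal G\Sigma)^2}{\phi_m}=\frac14\iint\ee^{Z\cdot Z'}\dd\Sigma\,\dd\Sigma=\frac14\sum_l\frac1{l!}\Big(\Omega^{-1}\int u^l\dd\nu_1\Big)^2\big|\eps^l\mathbf 1^{\otimes l}-E1_S^{\otimes l}\big|^2 .
\]
The term $l=1$ vanishes because $E1_S=\eps\mathbf 1$.
The other terms with $l\leq J$ vanish by the choice of $\nu_1$.
Moreover $|E1_S^{\otimes l}|^2=EH^l$ and $|\eps^l\mathbf 1^{\otimes l}|^2=(EH)^l\leq EH^l$.
The display is thus bounded by
\[
E\sum_{l>J}\frac{(M^2H)^l}{l!}\leq10^{-J}\big(E\ee^{JH/10}-1\big).
\]
Here $(t^2/m)\ee^{J/10}\lesssim k^{-1/2+1/20}\to0$.
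By \eqref{eq:hyper}, the bound is at most $2(t^2/m)\ee^{-J}\leq2\ee^{-100}/k$ for large $N$.

\emph{Preparation for $\tau\geq k^{1/2}$.}
The squared Hellinger distance is at most the $L_1$-distance.
By the choice of $J$, it suffices to obtain $\|\mathcal G(\Gamma_1-\Gamma_0)\|\leq10m5^{-J}$.

Expand the shifted normal density on $\mathbb R$ as $\mathcal G\langle u\rangle=\sum_lu^l\varphi_l/l!$.
The norms of the Hermite polynomials give $\|\varphi_l\|\leq(l!)^{1/2}$.
Since $M=J^{1/2}/10$,
\begin{equation}\label{eq:match}
\sum_{l>J}M^l(l!)^{-1/2}\leq6^{-J},\qquad\text{and hence}\qquad\|\mathcal G\nu_j-\varphi_j\|\leq6^{-J}\Omega^j\quad(1\leq j\leq J).
\end{equation}
Put $g=\eps/(100\Omega)$, so that $mg\Omega=t/100$, and let $\chi=\sum_{j=1}^Jg^j\nu_j/j!$.
Then $\chi$ has total mass zero and $\|\chi\|\leq\ee^{g\Omega}-1$, so $\|\chi_+\|=\|\chi_-\|\leq g\Omega$.
Let $\gamma=1+\|\chi_-\|$.

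\emph{Case 2: $\tau\geq k^{1/2}$ and $t\geq J$.}
For $\Gamma_1$, take $\zeta=g$ and draw the $Z_d$ independently from $(\langle g\rangle+\chi_-)/\gamma$.
For $\Gamma_0$, take $\zeta=0$ and draw them independently from $(\langle0\rangle+\chi_+)/\gamma$.
By \eqref{eq:match}, $\|\mathcal G(\langle g\rangle-\langle0\rangle-\chi)\|\leq2\cdot6^{-J}$.
The smoothed product laws therefore differ by at most $2m6^{-J}$.
Under either law, the pair is inadmissible with probability at most $(t/100)^t/t!\leq6^{-J}$.
Conditioning both laws on admissibility adds at most $4\cdot6^{-J}$ to the distance.
The difference in the means of $\zeta$ remains $g$.

\emph{Case 3: $\tau\geq k^{1/2}$ and $t<J$.}
Conditioning is now too costly, so we truncate a Taylor expansion in $\zeta$ instead.
Put $t_1=\lfloor t/2\rfloor$ and $t_2=\lceil t/2\rceil$, and define the positive measure on $\mathbb R^m$
\[
\Lambda(\zeta)=\gamma^{-m}\sum_{S\subset[m]:\,|S|\leq t_1}\chi_-^{\otimes S}\otimes\langle\zeta\rangle^{\otimes([m]\setminus S)} .
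\]
Its mass $c_*\leq1$ does not depend on $\zeta$, and
\[
1-c_*\leq\frac{(t/100)^{t_1+1}}{(t_1+1)!}\leq4^{-t}.
\]
In $\Lambda(\zeta)$, replace each $\langle\zeta\rangle$ by $\langle0\rangle+\sum_{j=1}^J\zeta^j\nu_j/j!$.
Write the result as $\sum_l\zeta^l\Lambda_l$.
Then $\|\Lambda_l\|\leq(m\Omega)^l/l!$, and $\Lambda_l$ lives on vectors with at most $t_1+l$ nonzero entries.
Hence
\[
\Sigma_0=\langle0\rangle\otimes\sum_{l\leq t_2}g^l\Lambda_l
\]
lives on admissible pairs with $\zeta=0$.
Its total mass is $c_*$.

We claim that $\|\Sigma_0\|\leq3$.
Without the restriction $|S|\leq t_1$, the full series $\sum_lg^l\Lambda_l$ would be the probability measure $\{(\langle0\rangle+\chi_+)/\gamma\}^{\otimes m}$.
The omitted sets $S$ contribute at most $(1-c_*)\ee^{t/100}\leq1$ in norm.
The omitted powers contribute at most
\begin{equation}\label{eq:tail}
\sum_{l>t_2}(t/100)^l/l!\leq\sum_{l\geq2}(\ee/50)^l\leq1 .
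\end{equation}
This proves the claim.

Let $\nu_l'$ be $m^l$ times the image of $\nu_l$ under $u\mapsto u/m$, and put
\[
\varrho=\langle g\rangle-\sum_{t_2<l\leq J}g^l\nu_l'/l!,\qquad\Sigma_1=\int\langle\zeta\rangle\otimes\Lambda(\zeta)\,\dd\varrho(\zeta).
\]
Because $t<J$, the measure $\varrho$ is supported on $[-M/m,M/m]$.
By \eqref{eq:tail}, $\|\varrho\|\leq2$.
Its $l$th moment is $g^l$ for $l\leq t_2$ and zero for $t_2<l\leq J$.
Thus $\Sigma_1$ lives on admissible pairs, has total mass $c_*$ and norm at most $2$, and satisfies $\int\zeta\,\dd\Sigma_1=c_*g\geq3g/4$.

Expand $\mathcal G\Lambda(\zeta)=\sum_l\zeta^lG_l$.
Each normal component is shifted by $\zeta$ times a vector of length at most $m^{1/2}$, so $\|G_l\|\leq m^{l/2}(l!)^{-1/2}$.
The moments of $\varrho$ and \eqref{eq:match} give
\[
\Big\|\mathcal G\Sigma_1-\sum_{l\leq t_2}g^lG_l\Big\|\leq2\cdot6^{-J}.
\]
For $l\leq t_2$, the function $G_l$ is obtained from $\mathcal G\Lambda_l$ by replacing each factor $\mathcal G\nu_j$ by $\varphi_j$.
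Each term has at most $l$ such factors, and both versions of a factor have norm at most $\Omega^j$.
By \eqref{eq:match}, $\|G_l-\mathcal G\Lambda_l\|\leq6^{-J}l(m\Omega)^l/l!$.
Therefore
\[
\|\mathcal G(\Sigma_1-\Sigma_0)\|\leq6^{-J}\{2+(t/100)\ee^{t/100}\}\leq3\cdot5^{-J}.
\]
The measure $\Sigma=\Sigma_1-\Sigma_0$ has total mass zero and norm at most $5$.
Take $\Gamma_1$ and $\Gamma_0$ to be $\Sigma_+/5$ and $\Sigma_-/5$, with the remaining mass at the origin.
The difference in the means of $\zeta$ is at least $3g/20$.
\end{proof}

We now embed these priors in $\mathcal N_t$.
Let $\Psi$ be a smooth nonzero function with values in $[0,1]$ and support inside the open unit cube.
Partition the cube into subcubes of side $h$, and let $\Psi_j$ be the rescaled copy of $\Psi$ on subcube $j$.
Put $\sigma=(2C_0Nh^p)^{-1/2}$.
For admissible pairs $(\zeta_j,Z_j)$, set
\[
\delta=\sigma\sum_j\zeta_j\Psi_j,\qquad\delta_d=\sigma\sum_jZ_{jd}\Psi_j .
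\]
Assumption~\ref{asn:local} holds because the supports are disjoint.
Choose $h\asymp(M^2/N)^{1/(2s+p)}$, with $1/h$ an integer and a sufficiently large constant.
Then there are at most $k$ subcubes, and $\sigma M\asymp h^s$ with a ratio small enough that all these functions lie in $\mathcal H^s$ and are bounded by one.
The corresponding normal laws belong to $\mathcal N_t$.

The covariates and treatments have the same law for all parameter values.
By Bernstein's inequality and a union bound, with probability $1-o(1)$ no source has more than $2C_0Nh^p$ observations in any subcube.
Given such a design, the outcomes of source $d$ in subcube $j$ form a normal location experiment for $Z_{jd}$ with information $\sigma^2\sum A\Psi_j^2(X)\leq1$.
They can therefore be simulated from one $\mathrm{Normal}(Z_{jd},1)$ variable.

Draw the pairs independently from $\Gamma_0$, or independently from $\Gamma_1$.
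By lemma~\ref{lem:priors} and subadditivity of the squared Hellinger distance, the two mixture laws of the data assign probabilities differing by at most $1/10+o(1)$ to any event.
Since $\int\Psi_jf_0\asymp h^p$, the prior means of $\theta$ differ by at least $c\sigma\eps/M$.
The prior standard deviations are $O(\sigma\eps Mh^{p/2})$, which is of smaller order because $M^2\lesssim\log N$.

An estimator whose root mean squared error were a sufficiently small multiple of $\sigma\eps/M$ would distinguish the two mixtures, by Chebyshev's inequality.
The minimax error is therefore at least of order
\[
\sigma\eps/M\asymp\eps h^s/M^2\asymp\eps N^{-s/(2s+p)}\{\log(2+\tau)\}^{-(s+p)/(2s+p)}.
\]
Finally, compare the law in which all CATEs equal $0$ with the law in which all equal $n^{-1/2}$.
Their Kullback--Leibler divergence is at most $1/2$, which gives the term $n^{-1/2}$. \qed

\subsection{Proof of theorem~\ref{thm:eff}}

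\emph{Part (a).}
Here $L=1$, so $\eps\eta\asymp(\tau/n)^{1/2}$.
Also $\eps\to0$ and $\eta/\omega\to0$.
Each half of the piles satisfies \eqref{eq:piles}, and the two halves are independent.
Fix $x$ and put $D=z(x)-\hat z(x)$.
Since $\eps^2\lesssim1/m$ and $\rho^2\lesssim\eta^2/m$, proposition~\ref{ppn:point} gives $ED^2\lesssim\eta^2/m$.

Let $G(y)=y-\omega\sin(y/\omega)$ and
\[
y_d=\Pi_0z_d^*(x)-\hat z(x)=b_d(x)+D+\{\Pi_0z_d^*(x)-z_d(x)\}.
\]
In the notation of lemma~\ref{lem:poisson}, where now $\sigma^2\lesssim\eta^2$,
\[
\hat b_d(x)=G(y_d)+\beta_1\{1-\cos(y_d/\omega)\}-\omega\,\mathrm{Im}\Big\{\ee^{\ii y_d/\omega}\sum_{j\geq2}\beta_j(\ii/\omega)^j\Big\}.
\]
Given the first halves, $\hat b_d(x)$ thus has mean $G(y_d)$.
Its conditional variance is at most $C\eta^2\{\min(1,|y_d|/\omega)+\eta^2/\omega^2\}$.

The function $G$ is $2$-Lipschitz, and satisfies $|G(y)-y|\leq\omega$ and $|G(y)|\leq y^2/\omega$.
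Treating $b_d(x)\neq0$ and $b_d(x)=0$ separately and using lemma~\ref{lem:approx}, we get
\[
E\,\mathrm{av}_d|G(y_d)-b_d(x)|\lesssim\eps\eta+\rho+\eps(\omega+E|D|)+ED^2/\omega\lesssim\tau^{1/4}n^{-1/2}+\rho .
\]
This is $o(n^{-1/2})$ uniformly in $x$.
Similarly, $E\,\mathrm{av}_d\min(1,|y_d|/\omega)\lesssim\eps+\eta/\omega\to0$.

Given the first halves and the target sample, the $\hat b_d$ are independent across piles and across cubes.
By \eqref{eq:cells}, the expected conditional variance of $\sum_d\int\lambda_d\hat b_d\,\dd\Q$ is $o(h^p\eta^2/m)=o(n^{-1})$.
Since $|\sum_d\lambda_db_d|\lesssim\eps\to0$, replacing $\Q$ by the target distribution in $\sum_d\int\lambda_db_d\,\dd\Q$ costs $o_P(n^{-1/2})$.
Hence
\[
\sum_d\int\lambda_d\hat b_d\,\dd\Q=\sum_d\int\lambda_db_df_0+o_P(n^{-1/2}),
\]
and \eqref{eq:linear} gives the expansion.

Under the additional conditions, $E(U\mid X)=o(1)$ and $E(U^2\mid X)=1/w(X,d)+o(1)$ uniformly.
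Also $\sum_d\lambda_d\hat\delta_d=\delta+o(1)$ uniformly.
Thus
\[
\var(\hat\theta_\lambda)=\frac1N\sum_d\int\frac{\lambda_d^2f_0^2}{f_d\,w(\cdot,d)}+\frac1{n_1}\int(\delta-\theta)^2f_0+o(n^{-1})=\psi\{1+o(1)\}.
\]
The fourth moments of the independent summands of $\hat\theta_\lambda$ add up to $O(n^{-3})$.
Lyapunov's theorem gives asymptotic normality.

\emph{Part (b).}
Pass to a subsequence on which $\tau\geq\tau_0>0$.
Use the embedding of \S\ref{sec:lower} with $M=1$, for which $\max_d\|\delta_d\|_\infty\to0$.
Let $u=a\tau^{-1/2}$, where $a>0$ is a small constant with $a^2\leq\min(1,\tau_0)$.

Let $P_1$ use the pair $(\eps u,\eps u\mathbf 1)$ in every subcube.
Then $\theta\asymp\sigma\eps u\asymp an^{-1/2}$.
Let $P_0$ be the mixture that uses independent pairs $(0,u1_S)$, for which $\theta=0$.
In one subcube of the unit-variance experiment, one plus the chi-squared divergence of the mixture from the fixed law is
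\[
E\exp\{u^2(H-t^2/m)\}\leq\exp\{(t^2/m)(\ee^{u^2}-1-u^2)\}\leq\exp(t^2u^4/m),
\]
by \eqref{eq:hyper}.
Over at most $k$ subcubes, the divergence is at most $\exp(a^4/\tau_0)-1$.
Thus $P_0$ and $P_1$ assign probabilities differing by at most $Ca^2\tau_0^{-1/2}+o(1)$ to any event.

Suppose $\check\theta$ had the stated property.
Convergence along every sequence implies uniform convergence over the laws just constructed.
Therefore $P_0(\check\theta\leq0)\to1/2$.
Since $\psi\lesssim n^{-1}$, we also have $P_1(\check\theta\leq0)\leq1/2-ca+o(1)$.
For small $a$, these two statements contradict the preceding bound. \qed

\begin{thebibliography}{99}\small
\bibitem{b1} Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Statist. Soc. B} 68, 333--382.
\bibitem{b2} Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.
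\bibitem{b3} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem{b4} Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 272--294.
\bibitem{b5} Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\bibitem{b6} Dahabreh, I. J., Robertson, S. E., Petito, L. C., Hern\'an, M. A. and Steingrimsson, J. A. (2023). Efficient and robust methods for causally interpretable meta-analysis: transporting inferences from multiple randomized trials to a target population. \emph{Biometrics} 79, 1057--1072.
\bibitem{b7} Guo, Z., Li, X., Han, L. and Cai, T. (2025). Robust inference for federated meta-learning. \emph{J. Am. Statist. Assoc.} 120.
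\bibitem{b8} Han, L., Hou, J., Cho, K., Duan, R. and Cai, T. (2025). Federated adaptive causal estimation (FACE) of target treatment effects. \emph{J. Am. Statist. Assoc.} 120.
\bibitem{b9} Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Relat. Fields} 177, 1243--1294.
\bibitem{b10} Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Am. Statist. Assoc.} 111, 132--144.
\bibitem{b11} Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.
\bibitem{b12} Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans. Inf. Theory} 71.
\bibitem{b13} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Relat. Fields} 113, 221--253.
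\bibitem{b14} Rivlin, T. J. (1990). \emph{Chebyshev Polynomials}, 2nd edn. Wiley.
\bibitem{b15} Shirota, S. (2026). Functional-specific information borrowing under limited overlap. arXiv:2610.41753.
\bibitem{b16} Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\bibitem{b17} Su, Z., Rytgaard, H. C., Ravn, H. and Eriksson, F. (2024). Efficient estimation of the target population average treatment effect from multi-source data. arXiv:2405.10769.
\end{thebibliography}

\end{document}
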